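# LOCALIZED PAC-BAYESIAN BOUNDS FROM A SINGLE EXPONENTIAL MOMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni's localized learning theorem bounds the error rate of a randomized classifier through its Kullback divergence from an empirical Gibbs distribution. The earlier proofs known to us control two random partition functions separately and then merge the estimates. We show that their ratio has expectation at most one. This takes the Cauchy–Schwarz inequality on the parameter space and the sign of one cross term. The theorem follows with better constants: in particular, the confidence term $(1+\xi)\log(2/\epsilon)$ becomes $\log(1/\epsilon)$. The same argument covers noisy classification, and a short variant gives the versions with an exchangeable prior.

*Key words and phrases.* PAC-Bayesian bounds, localization, Gibbs posterior, pattern classification.

## 1. A DIRECT APPROACH TO LOCALIZATION

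**1.1. Introduction.** In this paper we give a short proof of the localized learning theorem of O. Catoni [5]. The PAC-Bayesian bounds of D. McAllester [8] charge a randomized estimator for its divergence from a prior fixed in advance. Catoni showed that this prior can be replaced by a Gibbs distribution computed from the training sample itself, so that classifiers with a large empirical error hardly contribute to the complexity term. Accounts of this result can be found in [1, Section 3.3.2] and [2, Section 2.2.3].

The proof in [5] passes through a bound containing an unobservable partition function, which is then estimated by a second deviation inequality. The simplest proof of a bound of this kind that we know, in [6, Section 1.3], keeps these two stages. Zhang's localization [10] gives bounds that depend on the unknown distribution. Empirical Gibbs priors have also been treated by differential privacy [7] and by stability [9], which lead to bounds of a different form.

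Our proof has one stage. We evaluate the numerator and the denominator of a Gibbs average at two parameters $\theta,\theta'$ *on the same sample*, and bound their joint Laplace transform. The device that permits this, Lemma 2.1, amounts to the concavity of the harmonic mean. That inequality was applied to partition functions by Audibert and Catoni [3], and to pairwise test statistics by Baraud [4]. The weight we use in it is Catoni's localized prior. What we add is the observation that, for classification errors, the interaction between $\theta$ and $\theta'$ has a favorable sign and can be dropped, and that this gives the whole theorem.

The proof occupies Sections 2.1 and 2.2. Sections 3 to 5 derive the three variants of the theorem given in [5]. No result from the references is used in the proofs.

**1.2. Mathematical framework.** We keep the notation of [5]; in particular, $\mu(h)$ is the integral of $h$ with respect to $\mu$. Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite set. The sample $(X_k,Y_k)_{k=1}^N$ has distribution $P^{\otimes N}$ on $(\mathcal X\times\mathcal Y)^N$. The classifiers $f_\theta:\mathcal X\to\mathcal Y$, $\theta\in\Theta$, are jointly measurable in $(\theta,x)$. Put

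$$
\sigma_k(\theta)=\mathbb 1[Y_k\ne f_\theta(X_k)],\qquad
r(\theta)=\frac1N\sum_{k=1}^N\sigma_k(\theta),\qquad
R(\theta)=P[Y\ne f_\theta(X)].
$$

Fix $\epsilon\in\,]0,1[$ and a prior $\pi$ in the set $\mathcal M_+^1(\Theta)$ of probability measures on $\Theta$. For bounded measurable $h$, let $\pi_{\exp(h)}$ have density $e^h/\pi(e^h)$ with respect to $\pi$. The Gibbs posteriors are $\hat\rho_\gamma=\pi_{\exp(-\gamma r)}$. The Kullback divergence $\mathcal K(\rho,\nu)$ is $\rho[\log(d\rho/d\nu)]$ if $\rho\ll\nu$, and $+\infty$ otherwise.

Finally, let $g(x)=(e^x-1-x)/x^2=\sum_{j\ge0}x^j/(j+2)!$. The series shows that

$$
e^x\le 1+x+g(t)x^2\qquad\text{whenever }|x|\le t. \tag{1}
$$

Here is the theorem to be proved.

**Theorem 1.1** (Catoni [5, Lemmas 3.1 and 3.2]). *Let $\lambda\ge0$, $\xi\in[0,1[$ and $\kappa=g(\lambda/N)$. With probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

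$$
\Big[(1-\xi)\lambda-(1+\xi)\kappa\frac{\lambda^2}{N}\Big]\rho(R)
<(1-\xi)\lambda\,\rho(r)+\mathcal K(\rho,\hat\rho_{\xi\lambda})+(1+\xi)\log\frac2\epsilon .
$$

This is the second of the two forms stated in [5]. The first is the same inequality, rewritten using

$$
\mathcal K(\rho,\hat\rho_\gamma)=\mathcal K(\rho,\pi)+\gamma\rho(r)+\log\pi(e^{-\gamma r}). \tag{2}
$$

## 2. LOCALIZATION IN THE LOW NOISE CASE

**2.1. A reminder on the Kullback divergence.** Let $h$ be bounded and measurable. If $\mathcal K(\rho,\nu)<\infty$ and $\varphi=d\rho/d\nu$, Jensen's inequality gives the classical bound

$$
\rho(h)-\mathcal K(\rho,\nu)=\rho\big[\log(e^h/\varphi)\big]\le\log\rho(e^h/\varphi)\le\log\nu(e^h).
$$

Take $\nu=\pi_{\exp(V)}$ and $h=U-V$, with $U,V$ bounded and measurable. Then, for every $\rho\in\mathcal M_+^1(\Theta)$,

$$
\rho(U-V)\le\mathcal K(\rho,\pi_{\exp(V)})+\log Z,
\qquad\text{where } Z=\frac{\pi(e^U)}{\pi(e^V)}. \tag{3}
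$$

**2.2. A localized learning theorem.** We bound the expectation of $Z$ directly.

**Lemma 2.1.** *Let $U,V$ be bounded measurable functions of the sample and of $\theta$, and $W$ a bounded measurable function of $\theta$ alone. Suppose that*

$$
P^{\otimes N}\big[e^{U(\theta)-V(\theta')}\big]\le e^{W(\theta)-W(\theta')},\qquad \theta,\theta'\in\Theta .
$$

*Then $P^{\otimes N}(Z)\le1$. Consequently, with probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
\rho(U-V)\le\mathcal K(\rho,\pi_{\exp(V)})+\log(\epsilon^{-1}).
$$

*Proof.* By the Cauchy–Schwarz inequality, $\pi(e^W)^2\le\pi(e^V)\,\pi(e^{2W-V})$. Hence, by Fubini's theorem,

$$
\pi(e^W)^2\,P^{\otimes N}(Z)
\le\iint e^{2W(\theta')}\,P^{\otimes N}\big[e^{U(\theta)-V(\theta')}\big]\,\pi(d\theta)\pi(d\theta')
\le\pi(e^W)^2 .
$$

Markov's inequality gives $Z\le\epsilon^{-1}$ with probability at least $1-\epsilon$, and (3) concludes. $\square$

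**Theorem 2.1.** *Let $\lambda,\gamma\ge0$, $p=1-e^{-\lambda/N}$ and $q=e^{\gamma/N}-1$. With probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
N(p-q)\,\rho(R)\le(\lambda-\gamma)\rho(r)+\mathcal K(\rho,\hat\rho_\gamma)+\log(\epsilon^{-1}).
$$

*Proof.* For $\sigma,\sigma'\in\{0,1\}$,

$$
e^{(-\lambda\sigma+\gamma\sigma')/N}=(1-p\sigma)(1+q\sigma')\le1-p\sigma+q\sigma'. \tag{4}
$$

As the observations are independent,

$$
P^{\otimes N}\big[e^{-\lambda r(\theta)+\gamma r(\theta')}\big]
\le\big[1-pR(\theta)+qR(\theta')\big]^N
\le e^{-NpR(\theta)+NqR(\theta')}.
$$

This is the hypothesis of Lemma 2.1 for $U=N(p-q)R-\lambda r$, $V=-\gamma r$ and $W=-NqR$. $\square$

*Proof of Theorem 1.1.* Take $\gamma=\xi\lambda$. By (1),

$$
N(p-q)\ge(1-\xi)\lambda-(1+\xi^2)\kappa\frac{\lambda^2}N .
$$

It remains to note that $\xi^2\le\xi$, $\rho(R)\ge0$ and $\log(\epsilon^{-1})<(1+\xi)\log(2/\epsilon)$. $\square$

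The bound for the Gibbs estimator [5, Corollary 3.1] is improved accordingly.

**Corollary 2.1.** *If $0\le\gamma\le\lambda$, then with probability at least $1-\epsilon$,*

$$
N(p-q)\,\hat\rho_\lambda(R)\le\int_\gamma^\lambda\hat\rho_\beta(r)\,d\beta+\log(\epsilon^{-1})
\le(\lambda-\gamma)\hat\rho_\gamma(r)+\log(\epsilon^{-1}).
$$

*Proof.* Let $F(\beta)=-\log\pi(e^{-\beta r})$. Applying (2) at $\gamma$ and at $\lambda$ gives

$$
(\lambda-\gamma)\hat\rho_\lambda(r)+\mathcal K(\hat\rho_\lambda,\hat\rho_\gamma)=F(\lambda)-F(\gamma).
$$

Moreover $F'(\beta)=\hat\rho_\beta(r)$ and $F''(\beta)=-\operatorname{Var}_{\hat\rho_\beta}(r)\le0$. $\square$

*Remark 2.1.* The proof holds for any loss with values in $[0,1]$. By convexity of the exponential, the equality in (4) then becomes an inequality in the required direction.

**2.3. Comments.** Let us compare this argument with the earlier ones.

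- The proof in [5] derives an upper and a lower PAC-Bayesian inequality from Bernstein's inequality. Both contain $\log\pi(e^{-\beta R})$. The lower one is inserted into the variational formula for this quantity, and the resulting inequality is solved for it. A union bound then combines the solution with the upper one.
- The proof in [6, Section 1.3] applies a PAC-Bayesian inequality to a Gibbs prior built from $R$. It moves to $\hat\rho_\gamma$ by an entropy identity and compares the two partition functions by a second exponential inequality. The two moments are merged by the Cauchy–Schwarz inequality on the *sample* space, which costs a confidence term $2\log(\epsilon^{-1})$.

Here there is no intermediate PAC-Bayesian bound and no second deviation inequality, so there is nothing to merge. The Cauchy–Schwarz inequality acts on $\Theta$, for a fixed sample, and costs nothing in confidence.

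The constant $N(p-q)$ already appears in [6], where the analogue of Theorem 2.1 in expectation is proved. The deviation bound of [6] also has a sharper, nonlinear left-hand side. We do not claim that refinement, which is not part of Theorem 1.1.

## 3. LOCALIZATION IN THE PRESENCE OF NOISE

When no classifier has a small error rate, one compares each of them with a fixed reference rule $f_{\tilde\theta}$. Put

$$
\tau_k(\theta)=\sigma_k(\theta)-\sigma_k(\tilde\theta),\qquad
\bar r=r-r(\tilde\theta),\qquad
\bar R=R-R(\tilde\theta),\qquad
M(\theta)=P[\tau_1(\theta)^2].
$$

The relative errors $\tau_k$ can be negative, but the cross term keeps its sign.

**Theorem 3.1.** *Let $\lambda\ge0$, $\xi\in[0,1[$ and $\kappa\ge g(\lambda/N)$. With probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
(1-\xi)\lambda\,\rho(\bar R-\bar r)\le(1+\xi^2)\kappa\frac{\lambda^2}N\rho(M)+\mathcal K(\rho,\hat\rho_{\xi\lambda})+\log(\epsilon^{-1}).
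$$

*Proof.* The numbers $\tau_k(\theta)$ and $\tau_k(\theta')$ are both nonnegative if $\sigma_k(\tilde\theta)=0$, and both nonpositive otherwise. So $x=-\lambda\tau_k(\theta)/N$ and $y=\xi\lambda\tau_k(\theta')/N$ satisfy $(e^x-1)(e^y-1)\le0$. With (1), this gives

$$
e^{x+y}\le e^x+e^y-1\le1+x+y+\kappa(x^2+y^2).
$$

Put $W=-\xi\lambda\bar R-\xi^2\kappa\frac{\lambda^2}NM$. Taking expectations and multiplying over $k$, we get

$$
P^{\otimes N}\big[e^{-\lambda\bar r(\theta)+\xi\lambda\bar r(\theta')}\big]
\le\exp\Big[-\lambda\bar R(\theta)+\kappa\frac{\lambda^2}NM(\theta)-W(\theta')\Big].
$$

Apply Lemma 2.1 with $U=\lambda(\bar R-\bar r)-\kappa\frac{\lambda^2}NM+W$ and $V=-\xi\lambda\bar r$. Since $r-\bar r$ does not depend on $\theta$, we have $\pi_{\exp(V)}=\hat\rho_{\xi\lambda}$. $\square$

To state this in terms of margins, fix a version of $P(dY\mid X)$ and define, following [5],

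$$
\bar R(\theta\mid x)=P[\tau_1(\theta)\mid X_1=x],\qquad
\alpha(x)=\min\{\bar R(\theta\mid x):f_\theta(x)\ne f_{\tilde\theta}(x)\},
$$

with $\min\emptyset=+\infty$. As in [5], the sets $\Omega_t=\{x:\alpha(x)<t\}$ are taken to be measurable. For a level $\alpha>0$, put

$$
a=\frac1\alpha+1,\qquad b=\Big(\frac1\alpha+2\Big)P(\Omega_0)+P(\Omega_\alpha).
$$

**Corollary 3.1.** *On the event of Theorem 3.1, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
\Big[(1-\xi)\lambda-(1+\xi)\kappa a\frac{\lambda^2}N\Big]\rho(\bar R)
\le(1-\xi)\lambda\rho(\bar r)+\mathcal K(\rho,\hat\rho_{\xi\lambda})+\log(\epsilon^{-1})+(1+\xi)\kappa b\frac{\lambda^2}N .
$$

*Proof.* The function $u(x)=\bar R(\theta\mid x)+\mathbb 1_{\Omega_0}(x)$ is nonnegative. It is at least $\alpha$ when $f_\theta(x)\ne f_{\tilde\theta}(x)$ and $x\notin\Omega_\alpha$. Therefore

$$
0\le M(\theta)\le P[f_\theta(X)\ne f_{\tilde\theta}(X)]\le aP(u)+P(\Omega_\alpha)\le a\bar R(\theta)+b .
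$$

Thus $(1+\xi^2)M\le(1+\xi)(a\bar R+b)$, which we insert in Theorem 3.1. $\square$

With $\kappa=g(2\lambda/N)$, this is [5, Corollary 4.4] with a smaller confidence term.

## 4. LOCALIZATION WITH AN EXCHANGEABLE PRIOR

Let now $(X_k,Y_k)_{k=1}^{2N}$ have an exchangeable distribution $P_{2N}$. The prior $\pi$ may be any probability kernel that depends symmetrically on these $2N$ observations. Let $r_1$ and $r_2$ be the error rates on the first and second halves of the sample, and let $\hat\rho_\gamma=\pi_{\exp(-\gamma r_1)}$.

The differences $\sigma_{k+N}-\sigma_k$ can have opposite signs at $\theta$ and $\theta'$, so the cross term can no longer be dropped. We therefore use two moments, as in [5, 6], but still work directly with the ratio $Z$.

**Lemma 4.1.** *Let $\mathbb P$ be a probability measure, $\pi$ a non-random prior and $\xi\ge0$. Let $U,H$ be bounded, jointly measurable random functions on $\Theta$, and $W$ a bounded measurable non-random one. Suppose that*

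$$
\mathbb P\big[e^{U(\theta)}\big]\le e^{-\xi W(\theta)},\qquad
\mathbb P\big[e^{H(\theta)}\big]\le e^{W(\theta)},\qquad\theta\in\Theta .
$$

*Then $Z=\pi(e^U)/\pi(e^{-\xi H})$ is at most $\epsilon^{-(1+\xi)}$ with probability at least $1-\epsilon$. On this event, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
\rho(U+\xi H)\le\mathcal K(\rho,\pi_{\exp(-\xi H)})+(1+\xi)\log(\epsilon^{-1}).
$$

*Proof.* Let $\mu=\pi_{\exp(-\xi W)}$, $S=\mu(e^{U+\xi W})$ and $T=\mu(e^{H-W})$. By Fubini's theorem, $\mathbb P(S)\le1$ and $\mathbb P(T)\le1$. The convexity of $x\mapsto x^{-\xi}$ and the inequality of arithmetic and geometric means give

$$
Z=\frac{S}{\mu\big[(e^{H-W})^{-\xi}\big]}\le ST^\xi\le\Big(\frac{S+\xi T}{1+\xi}\Big)^{1+\xi}.
$$

Hence $\mathbb P(Z^{1/(1+\xi)})\le1$. Conclude by Markov's inequality and (3). $\square$

**Theorem 4.1.** *Let $\lambda,\xi\ge0$. With $P_{2N}$ probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

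$$
(1-\xi)\lambda\,\rho(r_2-r_1)\le(1+\xi)\frac{\lambda^2}{2N}\rho(r_1+r_2)+\mathcal K(\rho,\hat\rho_{2\xi\lambda})+(1+\xi)\log(\epsilon^{-1}).
$$

*Proof.* Fix $z\in(\mathcal X\times\mathcal Y)^{2N}$. Let $\mathbb P_z$ be the law of the sample obtained by swapping $z_k$ and $z_{k+N}$ with probability $1/2$, independently for each $k\le N$. Under $\mathbb P_z$, both $\pi$ and $s=r_1+r_2$ are non-random. Since $\cosh x\le e^{x^2/2}$, we have at every $\theta$

$$
\mathbb P_z\big[e^{\pm\lambda(r_2-r_1)}\big]
=\prod_{k=1}^N\cosh\Big[\frac\lambda N(\sigma_{k+N}-\sigma_k)\Big]
\le\exp\Big(\frac{\lambda^2}{2N}s\Big).
$$

So Lemma 4.1 applies with

$$
H=2\lambda r_1=\lambda s-\lambda(r_2-r_1),\qquad
W=\Big(\lambda+\frac{\lambda^2}{2N}\Big)s,\qquad
U=\lambda(r_2-r_1)-\frac{\lambda^2}{2N}s-\xi W .
$$

It gives the stated inequality on the measurable event $\{Z\le\epsilon^{-(1+\xi)}\}$, which has $\mathbb P_z$ probability at least $1-\epsilon$ for every $z$. Finally, $P_{2N}=\int\mathbb P_z\,P_{2N}(dz)$ by exchangeability. $\square$

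This is [5, Lemma 5.5], with $\log(\epsilon^{-1})$ in place of $\log(2/\epsilon)$.

## 5. EXCHANGEABLE PRIORS IN THE PRESENCE OF NOISE

We take the hypotheses of [5, Section 6]. The sample has distribution $P^{\otimes2N}$, the prior is a symmetric function of the patterns $X_1,\dots,X_{2N}$ alone, and $\alpha(x)\ge\alpha>0$ for all $x$. Write $\bar r_i=r_i-r_i(\tilde\theta)$. For $\beta>\lambda>0$, put

$$
\kappa=\frac1\alpha\, g\Big(\frac{2\beta}N\Big),\qquad
\lambda'=\lambda+\kappa\frac{\lambda^2}N,\qquad
\beta'=\beta-\kappa\frac{\beta^2}N .
$$

**Theorem 5.1.** *Suppose that $0\le\xi\le(\beta'-\lambda')/\lambda'$. With probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
\lambda\rho(\bar r_2)\le(\beta-\xi\lambda)\rho(\bar r_1)+\mathcal K(\rho,\hat\rho_{\xi\lambda})+(1+\xi)\log(\epsilon^{-1}).
$$

*Proof.* Fix $x\in\mathcal X^{2N}$. Let $\mathbb P_x$ be the law obtained by swapping the patterns at random as above, then drawing the labels independently from $P(dY\mid X)$. Put $m_k(\theta)=\bar R(\theta\mid X_k)\ge0$ and $s=\frac1{2N}\sum_{k=1}^{2N}m_k$. Under $\mathbb P_x$, both $\pi$ and $s$ are non-random.

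Given the patterns, $\tau_k$ has mean $m_k$ and second moment at most $\mathbb 1[f_\theta(X_k)\ne f_{\tilde\theta}(X_k)]\le m_k/\alpha$. By (1), and because $\beta'\ge\lambda'>0$,

$$
\mathbb P_x\big[e^{(\lambda\tau_{k+N}-\beta\tau_k)/N}\,\big|\,X_1,\dots,X_{2N}\big]
\le\Big(1+\frac{\lambda'm_{k+N}}N\Big)\Big(1-\frac{\beta'm_k}N\Big)
\le1+\frac{\lambda'm_{k+N}-\beta'm_k}N .
$$

Average over the $k$th swap and multiply over the $N$ independent pairs:

$$
\mathbb P_x\big[e^{\lambda\bar r_2-\beta\bar r_1}\big]
\le\prod_{k=1}^N\Big[1-(\beta'-\lambda')\frac{m_k+m_{k+N}}{2N}\Big]
\le e^{-(\beta'-\lambda')s}\le e^{-\xi\lambda's}.
$$

Likewise,

$$
\mathbb P_x\big[e^{\lambda\bar r_1}\big]\le\prod_{k=1}^N\Big[1+\lambda'\frac{m_k+m_{k+N}}{2N}\Big]\le e^{\lambda's}.
$$

Apply Lemma 4.1 with $U=\lambda\bar r_2-\beta\bar r_1$, $H=\lambda\bar r_1$ and $W=\lambda's$. Then integrate in $x$ with respect to the law of the patterns. $\square$

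Theorem 6.2 of [5] corresponds to one value of $\xi$. Assume that $\beta'-\lambda'\ge(\beta'+\lambda')^2/(4N)$. In the notation of [5] this says that $\beta''\ge0$, which the derivation there uses implicitly. Put

$$
\eta=\frac{1-\frac{(\lambda'+\beta')^2}{4N(\beta'-\lambda')}}{1+\frac{\lambda'+\beta'}{4N}},\qquad
\zeta=\eta\,\frac{1-\kappa\frac{\lambda^2+\beta^2}{N(\beta-\lambda)}}{1+\kappa\frac\lambda N},\qquad
C=1+\frac{\beta'-\lambda'}{\beta'+\lambda'}+\frac{\beta'-\lambda'}\lambda .
$$

**Corollary 5.1** ([5, Theorem 6.2], with the sign correction of Remark 5.1). *With probability at least $1-\epsilon$, for all $\rho\in\mathcal M_+^1(\Theta)$,*

$$
\rho(\bar r_2)\le\Big[\zeta+(1-\zeta)\frac\beta\lambda\Big]\rho(\bar r_1)
+\frac1\lambda\Big[\mathcal K(\rho,\hat\rho_{(\beta-\lambda)\zeta})+C\log\frac3\epsilon\Big].
$$

*Proof.* Take $\xi=(\beta-\lambda)\zeta/\lambda=\eta(\beta'-\lambda')/\lambda'$. Since $0\le\eta\le1$ and $\lambda'\ge\lambda$, Theorem 5.1 applies and $1+\xi\le C$. $\square$

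*Remark 5.1.* In [5], the denominator of $\zeta$ reads $1-\kappa\lambda/N$. This is a misprint. The computation it comes from, inequality (16) of that paper, yields a plus sign, and the statement with a minus sign is false, as the following example shows.

Let $X$ be uniform on $[0,1]$, and let $Y\in\{-1,1\}$ be independent of $X$ with mean $\alpha$. Let $\theta$ range over the finite subsets of $[0,1]$, with $f_\theta=1-2\cdot\mathbb 1_\theta$ and $\tilde\theta=\emptyset$. The margin is $\alpha$, and $\tau_k(\theta)=Y_k\mathbb 1[X_k\in\theta]$. Let $\pi$ include each of the $2N$ patterns in $\theta$ independently with probability $t$.

Take $\lambda=\alpha N/5$, $\beta=2\alpha N/5$ and $\gamma=(\beta-\lambda)\zeta$, where $\zeta$ now carries the minus sign. Then $C$ and $\gamma/N$ do not depend on $N$, and $\gamma/N\sim\alpha/9$ as $\alpha\to0$. For $\rho=\pi_{\exp(\lambda\bar r_2-\beta\bar r_1)}$, the asserted bound reads, almost surely,

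$$
\sum_{k=1}^N\Big[h\Big(\frac{\lambda Y_{k+N}}N\Big)+h\Big(-\frac{\beta Y_k}N\Big)-h\Big(-\frac{\gamma Y_k}N\Big)\Big]\le C\log\frac3\epsilon,
$$

where $h(u)=\log[1+t(e^u-1)]$. The summands are i.i.d., with a law independent of $N$. For fixed $\alpha$, their mean is $tD_\alpha+O(t^2)$ as $t\to0$. Since $P(e^{c\alpha Y}-1)=(c+c^2/2)\alpha^2+o(\alpha^2)$,

$$
D_\alpha=\Big(\frac{11}{50}-\frac8{25}+\frac{17}{162}\Big)\alpha^2+o(\alpha^2)=\frac{2\alpha^2}{405}+o(\alpha^2).
$$

Choosing $\alpha$ and then $t$ small makes the mean positive. By the law of large numbers, the bound then fails with probability tending to one as $N\to\infty$.

## CONCLUSION

Catoni's localized theorem follows from the single inequality

$$
P^{\otimes N}\left[\frac{\pi\big(e^{N(p-q)R-\lambda r}\big)}{\pi\big(e^{-\gamma r}\big)}\right]\le1 .
$$

For i.i.d. samples and a fixed prior, with or without a reference classifier, localization therefore leaves the confidence term at $\log(\epsilon^{-1})$. With an exchangeable prior our argument keeps the factor $1+\xi$, and we have not determined whether it can be removed without changing the other constants.

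## REFERENCES

[1] P. Alquier, User-friendly introduction to PAC-Bayes bounds, *Foundations and Trends in Machine Learning* **17** (2024). arXiv:2110.11216.

[2] J.-Y. Audibert, *PAC-Bayesian aggregation and multi-armed bandits*, habilitation thesis, 2010. arXiv:1011.3396.

[3] J.-Y. Audibert and O. Catoni, Linear regression through PAC-Bayesian truncation, 2010. arXiv:1010.0072.

[4] Y. Baraud, From robust tests to Bayes-like posterior distributions, 2021. arXiv:2107.12011.

[5] O. Catoni, Localized empirical complexity bounds and randomized estimators, preprint, CNRS and Université Paris 6, January 14, 2003.

[6] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes–Monograph Series **56**, 2007. arXiv:0712.0248.

[7] G. K. Dziugaite and D. M. Roy, Data-dependent PAC-Bayes priors via differential privacy, *NeurIPS*, 2018. arXiv:1802.09583.

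[8] D. A. McAllester, PAC-Bayesian model averaging, *Proceedings of COLT*, 1999, 164–170.

[9] O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor, PAC-Bayes analysis beyond the usual bounds, *NeurIPS*, 2020. arXiv:2006.13057.

[10] T. Zhang, Localized upper and lower bounds for some estimation problems, *Proceedings of COLT*, 2005, 516–530.
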